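\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\DQ}{\triangle_{Q}(\mathcal{M})}
\newcommand{\Lz}{\mathsf{L}_{z}}
\newcommand{\Rz}{\mathsf{R}_{z}}
\newcommand{\Ru}{\mathsf{R}_{u}}
\newcommand{\Jz}{\mathsf{J}_{z}}
\newcommand{\Df}[1]{\mathsf{D}_{f}(#1\|Q)}
\newcommand{\Ps}{P^{\star}_{z}}
\newcommand{\Pa}{P_{\Theta|Z=z}}
\newcommand{\Pm}{P_{\Theta}}
\newcommand{\Gen}{\overline{\mathsf{G}}}

\begin{document}

\title{Solution, Dual and Generalization Error of $f$-Divergence
Regularization from One Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daunas, Esnaola, Perlaza and Aminian showed that one explicit probability
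measure uniquely minimizes the expected empirical risk, both under an
$f$-divergence penalty and under the matching $f$-divergence constraint.
From this theorem they derived a dual problem and exact formulas for the
generalization error. Here the theorem is proved in a few lines, without
its separability assumption, by evaluating one scalar inequality at two
points. The same inequality solves the dual problem. The formulas for the
generalization error are shown to need neither the primal nor the dual
theorem. The underlying idea, pointwise minimization, is known, and the
contribution is the reduction of the whole argument to it.
\end{abstract}

\section{Introduction}

Empirical risk minimization with $f$-divergence regularization (ERM-$f$DR)
selects a probability measure on a set of models by trading its expected
empirical risk against its $f$-divergence~\cite{csiszar} from a reference
measure. The problem is treated for finitely many models
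in~\cite{teboulle} and for general sets of models
in~\cite{alquier,isit24}. Its scalar dual appears in~\cite{bental}.

This paper concerns the results of~\cite{source}, parts of which are
developed further in~\cite{itw25,journal}. The main theorem
\cite[Theorem~1]{source} identifies the unique ERM-$f$DR solution and
states that it also uniquely solves a problem with a divergence
constraint. Its proof invokes a Lagrange multiplier theorem in a function
space, computes a G\^ateaux differential, determines the sign of a
multiplier, and studies how risk and divergence vary with that multiplier.
The dual problem is then solved by differentiating under the integral
sign, and both theorems enter the derivation of the generalization error.

Two other approaches are close to the present one. Breuer and
Csisz\'ar~\cite{breuer}, \cite[Lemmas~1, 3 and~4]{almost} solve the
constrained problem by passing to a moment problem and applying the
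generalized Pythagorean identity of~\cite{matus}. They assume that the risk
is nonconstant and integrable under the reference measure. Closest of all,
Westerhout and Nguyen~\cite[Theorem~1]{wn} characterize the solutions of
the regularized problem by pointwise minimization, without
differentiability and with a converse. Minimizing a Lagrangian one
coordinate at a time, and reading off the solution of a constrained
problem, is the method of Everett~\cite{everett}.

The contributions are as follows. Section~\ref{sec:primal} obtains both
parts of the main theorem, and the finiteness of the optimal value, from
the single inequality~\eqref{eq:key}. No multiplier theorem, functional
derivative, convex conjugate or moment problem is used, and the risk need
not be integrable or separable. Section~\ref{sec:dual} solves the dual
problem without differentiating an integral or a conjugate.
Section~\ref{sec:gen} derives the generalization error without solving
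either optimization problem, and corrects a sign
in~\cite[Theorem~5]{source}.

The claim of simplicity has one limit. The proof of the main theorem is
simpler than those in~\cite{source} and~\cite{almost}, but it rests on the
same idea as the sufficiency argument in~\cite{wn} followed by Everett's
observation. It is a compact form of that combination, and it is not
claimed to be simpler than that combination in substance.

\section{Preliminaries}

Let $Q$ be a Borel probability measure on $\M\subseteq\mathbb{R}^d$, and
let $\DQ$ consist of the probability measures $P\ll Q$. Pointwise
statements refer to $\theta\in\operatorname{supp}Q$, and densities are
identified when they agree $Q$-almost everywhere.

\begin{definition}[$f$-divergence]\label{def:f}
Let $f:[0,\infty)\to\mathbb{R}$ be convex and continuous at zero, with
$f(1)=0$. For $P\in\DQ$ with density $p=\dd P/\dd Q$,
\begin{equation}
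\Df{P}=\int f(p)\,\dd Q .
\end{equation}
\end{definition}

A supporting line at $1$ gives $f(p)\ge c\,(p-1)$ for some real $c$. Hence
$f(p)$ has an integrable lower bound, and $\Df{P}\in[0,\infty]$. The
derivative of $f$ on $(0,\infty)$, when it exists, is written $\dot f$.

\section{The Regularized and Constrained Problems}\label{sec:primal}

A dataset $z=((x_i,y_i))_{i=1}^n$, a predictor $h$ and a nonnegative loss
$\ell$ assign to each model $\theta\in\M$ the empirical risk
$\Lz(\theta)=\frac1n\sum_{i}\ell(h(\theta,x_i),y_i)$. All that is used
below is that $\Lz(\theta)$ is finite, nonnegative and jointly measurable
in $(z,\theta)$. The expected empirical risk under $P$ is
\begin{equation}
\Rz(P)=\int \Lz\,\dd P\in[0,\infty].
\end{equation}
For $\lambda>0$, the ERM-$f$DR problem is
\begin{equation}\label{eq:reg}
\min_{P\in\DQ}\Jz(P),\quad \Jz(P)=\Rz(P)+\lambda\Df{P},
\end{equation}
and for $\eta\in[0,\infty)$, the constrained problem is
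\begin{equation}\label{eq:con}
\min_{P\in\DQ}\Rz(P)\quad\text{subject to}\quad \Df{P}\le\eta .
\end{equation}
The assumptions of~\cite{source} are these:
\begin{itemize}
\item[$(a)$] $f$ is strictly convex, and differentiable on $(0,\infty)$.
\item[$(b)$] For some real $\beta$, the function
\begin{equation}\label{eq:g}
g_z(\theta)=\dot f^{-1}\Big(-\frac{\beta+\Lz(\theta)}{\lambda}\Big)
\end{equation}
is defined and positive on $\operatorname{supp}Q$, and
$\int g_z\,\dd Q=1$.
\item[$(c)$] $\Lz$ is separable, that is, not $Q$-almost surely constant.
\end{itemize}
Under $(a)$ and $(b)$, let $\Ps\in\DQ$ be the measure with density $g_z$.
The next statement is \cite[Theorem~1]{source} with Assumption~$(c)$
removed.

\begin{theorem}\label{thm:main}
If $(a)$ and $(b)$ hold, then $\Ps$ is the unique solution
of~\eqref{eq:reg}, and $\Jz(\Ps)<\infty$. If in addition $\Df{\Ps}=\eta$,
then $\Ps$ is the unique solution of~\eqref{eq:con}.
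\end{theorem}

\begin{IEEEproof}
For $x\ge0$, put
\begin{equation}\label{eq:phi}
\varphi_\theta(x)=(\beta+\Lz(\theta))\,x+\lambda f(x).
\end{equation}
This function is strictly convex, and by~\eqref{eq:g} its derivative
vanishes at $g_z(\theta)$. Therefore
\begin{equation}\label{eq:key}
\varphi_\theta(g_z(\theta))<\varphi_\theta(x)
\quad\text{for all } x\neq g_z(\theta).
\end{equation}
For every $P\in\DQ$ with density $p$,
\begin{equation}\label{eq:int}
\int\varphi_\theta(p(\theta))\,\dd Q(\theta)=\beta+\Jz(P),
\end{equation}
because $\beta p$, $\Lz p$ and $\lambda f(p)$ each have an integrable lower
bound and can be integrated separately.

Taking $x=0$ in~\eqref{eq:key} and integrating gives
$\beta+\Jz(\Ps)\le\lambda f(0)<\infty$, so the left side
of~\eqref{eq:key} is integrable. Now let $P\ne\Ps$ and take
$x=p(\theta)$. Since $p\neq g_z$ on a set of positive measure, integration
gives $\Jz(\Ps)<\Jz(P)$, which is the first claim. If also
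$\Df{P}\le\eta=\Df{\Ps}$, then
\begin{equation*}
\Rz(\Ps)=\Jz(\Ps)-\lambda\eta<\Jz(P)-\lambda\eta\le\Rz(P),
\end{equation*}
which is the second.
\end{IEEEproof}

\begin{remark}
Definition~\ref{def:f} takes $f(0)$ to be finite, as does~\cite{source},
but generators such as $-\log x$ are also of interest there. Finiteness of
$f(0)$ served only to show that $\Jz(\Ps)<\infty$. When $f(0)=\infty$,
\eqref{eq:key} and~\eqref{eq:int} still give $\Jz(\Ps)\le\Jz(P)$ for all
$P$. So all results of this paper remain valid as soon as one $P$ has
$\Jz(P)<\infty$. In~\cite{source} the functional $\Rz$ is real-valued, and
then $P=Q$ qualifies. In the only remaining case the objective
in~\eqref{eq:reg} is identically infinite.
\end{remark}

\section{The Dual Problem}\label{sec:dual}

\begin{definition}[Legendre-Fenchel transform]
For $t\in\mathbb{R}$,
\begin{equation}\label{eq:conj}
f^*(t)=\sup_{x\ge0}\,\big(tx-f(x)\big)\in(-\infty,\infty].
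\end{equation}
\end{definition}

The dual of~\eqref{eq:reg} is the minimization over $b\in\mathbb{R}$ of
\begin{equation}
G(b)=b+\lambda\int f^*\Big(-\frac{b+\Lz}{\lambda}\Big)\,\dd Q .
\end{equation}
The next theorem gives its solution and shows that there is no duality
gap. It contains \cite[Theorem~2 and Lemma~1]{source}, and its proof is the
usual weak duality bound together with its equality case.

\begin{theorem}\label{thm:dual}
If $(a)$ and $(b)$ hold, then $\beta$ is the unique minimizer of $G$, and
$-G(\beta)=\Jz(\Ps)$.
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:phi} and~\eqref{eq:conj},
\begin{align}
-\lambda f^*\Big(-\frac{b+\Lz(\theta)}{\lambda}\Big)
&=\inf_{x\ge0}\big\{\varphi_\theta(x)+(b-\beta)x\big\}\nonumber\\
&\le\varphi_\theta(g_z(\theta))+(b-\beta)g_z(\theta).\label{eq:weak}
\end{align}
For $b=\beta$, equality holds by~\eqref{eq:key}. For $b\ne\beta$, the
inequality is strict at every $\theta$, because the function in braces has
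the nonzero derivative $b-\beta$ at the interior point $g_z(\theta)$. The
last line of~\eqref{eq:weak} has the finite integral $\Jz(\Ps)+b$. Thus
$G(b)$ is well defined in $(-\infty,\infty]$, and $-G(b)\le\Jz(\Ps)$ with
equality exactly when $b=\beta$.
\end{IEEEproof}

In particular, only one $\beta$ satisfies $(b)$. As a function of
$\lambda$, it is the \emph{normalization function} $N_{Q,z}(\lambda)$
of~\cite{isit24}.

\begin{remark}
The study of $N_{Q,z}$ in \cite[Section~V]{source} is not needed here and
is not reproved. The monotonicity asserted in \cite[Theorem~3]{source}
fails as stated. For $f(x)=x\log x$ and every $\lambda>0$,
\begin{equation*}
N_{Q,z}(\lambda)=\lambda\log\int e^{-\Lz/\lambda}\,\dd Q-\lambda\le-\lambda,
\end{equation*}
so $N_{Q,z}$ cannot be increasing on $(0,\infty)$.
\end{remark}

\section{Exact Expressions for the Generalization Error}\label{sec:gen}

An algorithm is a Markov kernel $P_{\Theta|Z}$ from datasets to models. Let
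$P_Z$ be the law of the dataset, and let $\Pm=\int\Pa\,\dd P_Z(z)$ be the
law of the output.

\begin{definition}[Generalization error]
The generalization error of $P_{\Theta|Z}$ is
\begin{equation}\label{eq:gen}
\Gen=\iint\big(\Ru(\Pa)-\Rz(\Pa)\big)\,\dd P_Z(u)\,\dd P_Z(z),
\end{equation}
where the means of the two terms, the test risk and the training risk, are
understood not to be both infinite.
\end{definition}

This convention only excludes $\infty-\infty$. With real-valued risks, as
in~\cite{source}, it holds whenever the integrand in~\eqref{eq:gen} is
integrable. Indeed, by Fubini's theorem that integrand is then integrable
in $z$ for some $u$, and its first term has the finite integral $\Ru(\Pm)$.
So the training risk has a finite mean.

The formulas of~\cite{source} are written in terms of the function
\begin{equation}
K_z=f(g_z)+f^*\Big(-\frac{\beta+\Lz}{\lambda}\Big),
\end{equation}
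where $\beta$ is the constant in $(b)$ for the dataset $z$. The proof of
the following lemma is the substitution with which
\cite[Appendix~D]{source} concludes. The saving is that it requires neither
Theorem~\ref{thm:main}, nor Theorem~\ref{thm:dual}, nor the derivative
of~$f^*$.

\begin{lemma}\label{lem:gap}
Assume $(a)$ and $(b)$. If $P_1,P_2\in\DQ$, and $\Rz(P_1)$ and $\Rz(P_2)$
are not both infinite, then
\begin{align}
&\Rz(P_1)-\Rz(P_2)\nonumber\\
&\quad=\lambda\int K_z\Big(\frac{\dd P_2}{\dd\Ps}
-\frac{\dd P_1}{\dd\Ps}\Big)\,\dd Q\label{eq:gap1}\\
&\quad=\lambda\Big(\int\dot f(g_z)\,\dd P_2
-\int\dot f(g_z)\,\dd P_1\Big).\label{eq:gap2}
\end{align}
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:g}, $\dot f(g_z)=-(\beta+\Lz)/\lambda$. For this value of $t$,
the concave function maximized in~\eqref{eq:conj} is stationary at $x=g_z$,
so $K_z=g_z\dot f(g_z)$. Since $g_z>0$, a measure $P\in\DQ$ with density
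$p$ has $\dd P/\dd\Ps=p/g_z$. Hence
\begin{equation*}
\lambda\int K_z\frac{\dd P}{\dd\Ps}\,\dd Q
=\lambda\int\dot f(g_z)\,\dd P=-\beta-\Rz(P).
\end{equation*}
Subtract this identity for $P_1$ from the one for $P_2$.
\end{IEEEproof}

The measure $\Ps$ has finite risk, and the choice $P_2=\Ps$
in~\eqref{eq:gap1} is \cite[Theorem~4]{source}. Averaging the lemma over
datasets gives the generalization error.

\begin{theorem}\label{thm:gen}
Assume $(a)$, and assume for every $z$ that $(b)$ holds and $\Pa\ll Q$.
Then
\begin{align}
\Gen&=\lambda\iint K_z\Big(\frac{\dd\Pa}{\dd\Ps}
-\frac{\dd\Pm}{\dd\Ps}\Big)\,\dd Q\,\dd P_Z(z)\label{eq:gen1}\\
&=\lambda\int\Big(\int\dot f(g_z)\,\dd\Pa\nonumber\\
&\hspace{22mm}-\int\dot f(g_z)\,\dd\Pm\Big)\,\dd P_Z(z).\label{eq:gen2}
\end{align}
\end{theorem}

\begin{IEEEproof}
The mixture $\Pm$ belongs to $\DQ$, and by Tonelli's theorem
$\int\Ru(\Pa)\,\dd P_Z(z)=\Ru(\Pm)$. Integrating the two terms
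of~\eqref{eq:gen} separately and renaming $u$ as $z$ gives
\begin{equation}\label{eq:swap}
\Gen=\int\big(\Rz(\Pm)-\Rz(\Pa)\big)\,\dd P_Z(z).
\end{equation}
One of these two risks has a finite mean, and so is finite for almost every
$z$. Apply Lemma~\ref{lem:gap} with $P_1=\Pm$ and $P_2=\Pa$.
\end{IEEEproof}

Equality~\eqref{eq:gen1} is \cite[Theorem~5]{source}. That theorem assumes
$\Pa\ll\Pm\ll Q\ll\Pm$, which is stronger than $\Pa\ll Q$. Its printed
statement has the two Radon-Nikodym derivatives in the opposite order,
which gives $-\Gen$. The order in~\eqref{eq:gen1} agrees with the last line
of the proof given there. Equality~\eqref{eq:gen2} with $\Pa=\Ps$ is
\cite[Theorem~6]{source}. The step~\eqref{eq:swap} is
\cite[Lemma~3]{zou}, and the idea of recovering the risk from the density
of the solution is used for the Gibbs algorithm in~\cite{aminian}.

\section{Conclusions}

The ERM-$f$DR density minimizes the function $\varphi_\theta$ at each model
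$\theta$. Comparison with zero shows that the optimal value is finite, and
comparison with any other density shows that $\Ps$ uniquely solves both the
regularized and the constrained problem. Adding a linear term to
$\varphi_\theta$ solves the dual problem. The expressions for the
generalization error require less still: they follow from writing the
empirical risk as $-\beta-\lambda\dot f(g_z)$.

\begin{thebibliography}{15}

\bibitem{csiszar}
I.~Csisz\'ar, ``Information-type measures of difference of probability
distributions and indirect observations,'' \emph{Studia Sci. Math.
Hungar.}, vol.~2, pp. 299--318, 1967.

\bibitem{teboulle}
M.~Teboulle, ``Entropic proximal mappings with applications to nonlinear
programming,'' \emph{Math. Oper. Res.}, vol.~17, no.~3, pp. 670--690, 1992.

\bibitem{alquier}
P.~Alquier, ``Non-exponentially weighted aggregation: Regret bounds for
unbounded loss functions,'' in \emph{Proc. ICML}, 2021, pp. 207--218.

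\bibitem{isit24}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Equivalence of
empirical risk minimization to regularization on the family of
$f$-divergences,'' in \emph{Proc. IEEE ISIT}, 2024, arXiv:2402.00501.

\bibitem{bental}
A.~Ben-Tal and M.~Teboulle, ``An old-new concept of convex risk measures:
The optimized certainty equivalent,'' \emph{Math. Finance}, vol.~17, no.~3,
pp. 449--476, 2007.

\bibitem{source}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and G.~Aminian, ``Generalization
error of $f$-divergence stabilized algorithms via duality,''
arXiv:2502.14544, 2025.

\bibitem{itw25}
F.~Daunas, I.~Esnaola, and S.~M. Perlaza, ``A dual optimization view to
empirical risk minimization with $f$-divergence regularization,''
arXiv:2508.03314, 2025.

\bibitem{journal}
F.~Daunas, I.~Esnaola, S.~M. Perlaza, and H.~V. Poor, ``Empirical risk
minimization with $f$-divergence regularization,'' arXiv:2601.13191, 2026.

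\bibitem{breuer}
T.~Breuer and I.~Csisz\'ar, ``Measuring distribution model risk,''
\emph{Math. Finance}, vol.~26, no.~2, pp. 395--411, 2016.

\bibitem{almost}
I.~Csisz\'ar and T.~Breuer, ``Almost worst case distributions in multiple
priors models,'' arXiv:1506.01619, 2015.

\bibitem{matus}
I.~Csisz\'ar and F.~Mat\'u\v{s}, ``Generalized minimizers of convex
integral functionals, Bregman distance, Pythagorean identities,''
arXiv:1202.0666, 2012.

\bibitem{wn}
J.~Westerhout and H.~D. Nguyen, ``Exact solutions to unrestricted
generalized variational inference problems,'' arXiv:2606.25492, 2026.

\bibitem{everett}
H.~Everett~III, ``Generalized Lagrange multiplier method for solving
problems of optimum allocation of resources,'' \emph{Oper. Res.}, vol.~11,
no.~3, pp. 399--417, 1963.

\bibitem{zou}
S.~M. Perlaza and X.~Zou, ``The generalization error of machine learning
algorithms,'' preprint, 2024.

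\bibitem{aminian}
G.~Aminian, Y.~Bu, L.~Toni, M.~Rodrigues, and G.~Wornell, ``An exact
characterization of the generalization error for the Gibbs algorithm,'' in
\emph{Adv. Neural Inf. Process. Syst.}, vol.~34, 2021, pp. 8106--8118.

\end{thebibliography}

\end{document}
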